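\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\cl}{\operatorname{cl}}

\title{How Many Synthetic Anomalies Are Needed?\\ Neural Anomaly Detection Beyond the $\min\{n,n'\}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anomaly detector can be trained without real anomalies by classifying $n$ normal samples against $n'$ synthetic anomalies drawn from a known reference measure. For an $\alpha$-H\"older density in dimension $d$ with noise exponent $q$, Zhou, Lau, Chen, Lee and Huo bound the excess risk of such a neural detector by $\min\{n,n'\}^{-\alpha(q+1)/(d+\alpha(q+2))}$, up to logarithms, and recommend $n'\ge n$. We show that far fewer synthetic anomalies suffice when they are placed deliberately. Under the same assumptions, and for every reference measure, we construct weighted synthetic anomalies and a class of ReLU networks whose hinge-loss minimizer has excess risk of order
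\[
n^{-\frac{\alpha(q+1)}{d+\alpha(q+2)}}+(n')^{-\frac{\alpha(q+1)}{d}},
\]
with no logarithmic factor. The first term is minimax optimal. The second is optimal up to a logarithm among all methods that see the reference measure only through $n'$ finite-precision points. For the uniform reference measure, equal weights suffice and the first term improves to $n^{-\alpha(q+1)/(d+2\alpha)}$. In these results only the output layer is fitted to the labels. For the fully trained networks of Zhou et al., we obtain a smaller polynomial saving in $n'$ whenever $q>0$.
\end{abstract}

\section{Introduction}

In anomaly detection (AD), one typically has many examples of normal behavior and few or none of the behavior to be detected. Network intrusion is a standard case, since tomorrow's attack need not resemble any attack on record. A detector must therefore learn the region where normal data concentrate and flag whatever falls outside it.

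One way to learn this region is to generate synthetic anomalies from a known reference measure $\mu$ and train a classifier to separate them from the normal data \cite{SHS,Sipple}. The user then has to decide how many to generate and where to put them. Each of them must be stored and passed through the network during training.

Zhou et al.\ \cite{Zhou} analyzed this method for ReLU networks trained with the hinge loss. They take $n$ normal samples and $n'$ independent draws from $\mu$. With $n^*=\min\{n,n'\}$, their main theorem bounds the excess risk, with probability $1-\delta$, by
\begin{equation}\label{old}
C\log\Big(\frac4\delta\Big)\left(\frac{(\log n^*)^3\log\max\{n,n'\}}{n^*}\right)^{\frac{\alpha(q+1)}{d+\alpha(q+2)}} .
\end{equation}
Here $\alpha$ is the smoothness of the normal density and $q$ is the Tsybakov noise exponent. They conclude that one should take $n'\ge n$. The later semi-supervised bound of Lau et al.\ \cite{Lau} is also governed by the smallest sample size.

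We show that the dependence on $\min\{n,n'\}$ comes from drawing the synthetic anomalies independently from $\mu$, and we determine the best possible dependence on $n'$ up to a logarithm. Table~\ref{tab} summarizes our upper bounds. For every $\mu$, the minimax rate in $n$ is reached with
\[
n'\asymp n^{d/(d+\alpha(q+2))}
\]
synthetic anomalies, chosen before any normal data are seen. For example, when $d=4$, $\alpha=2$ and $q=1$, this is $n^{2/5}$ points in place of $n$.

\begin{table}[h]
\centering
\caption{Each bound has the form $n^{-\alpha(q+1)/d_1}+(n')^{-\alpha(q+1)/d_2}$. Smaller $d_1,d_2$ are better.}\label{tab}
\small
\begin{tabular}{llllll}
\toprule
Result & Synthetic anomalies & Trained layers & $d_1$ & $d_2$ & Logs\\
\midrule
\cite{Zhou} & i.i.d.\ from $\mu$ & all & $d+\alpha(q+2)$ & $d+\alpha(q+2)$ & yes\\
Theorem~\ref{main}, (W) & weighted & output & $d+\alpha(q+2)$ & $d$ & no\\
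Theorem~\ref{main}, (E) & equal weights & output & $d+\alpha(q+2)$ & $d+\alpha(q+1)$ & no\\
Theorem~\ref{main}, (U) & equal weights, $\mu$ uniform & output & $d+2\alpha$ & $d$ & no\\
Theorem~\ref{full} & importance sampled & all & $d+\alpha(q+2)$ & $d+\alpha\max\{2,q+1\}$ & yes\\
\bottomrule
\end{tabular}
\end{table}

The idea is to treat the synthetic anomalies as a quadrature rule for $\mu$. If the empirical risk depends on them only through a few moments in each cell of a grid, then a few points per cell are as good as infinitely many. The difficulty is to find a classifier of this kind that attains the minimax rate when $\mu$ is arbitrary. The noise condition calls for pointwise error bounds, and a least-squares polynomial fit controls only the $L^2(\mu)$ error when $\mu$ is irregular. We use a convex normalization of the local polynomial features. It gives pointwise control outside a set of small mass and sufficient integral control on that set.

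Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} states the upper and lower bounds. Sections~\ref{sec:disc}--\ref{sec:concl} cover limitations, related work and conclusions. All proofs are in the Supplementary Material.

\section{Problem Formulation}\label{sec:problem}

\subsection{Density Level Sets and Binary Classification}

We work in the setting of \cite{SHS,Zhou}. Let $\X=[0,1]^d$ and let $\mu$ be a known Borel probability measure on $\X$. The normal data $T=(X_1,\dots,X_n)$ are i.i.d.\ from $dQ=h\,d\mu$, where $h$ is unknown. Given $\rho>0$, the goal is to estimate the normal region $\{h>\rho\}$. A function $f$ declares $x$ normal when $f(x)>0$, and its level set error is
\[
S_{\mu,h,\rho}(f)=\mu\big(\{f>0\}\,\Delta\,\{h>\rho\}\big).
\]

Put $s=1/(1+\rho)$. In the associated classification problem, $Y=1$ and $X\sim Q$ with probability $s$, and $Y=-1$ and $X\sim\mu$ otherwise. Thus $P_\X=sQ+(1-s)\mu$ and $\eta(x):=P(Y=1\mid X=x)=sh(x)/(sh(x)+1-s)$. Define
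\[
g=sh-(1-s).
\]
The misclassification error of $f$ is $R(f)=s-\int_{\{f>0\}}g\,d\mu$. Its minimum $R^*$ is attained by the Bayes classifier $f_c$, which is $1$ on $\{g>0\}=\{h>\rho\}$ and $-1$ elsewhere. Hence
\begin{equation}\label{excess}
R(f)-R^*=\int_{\{f>0\}\Delta\{g>0\}}|g|\,d\mu .
\end{equation}
We make the two assumptions of \cite{Zhou}. Let $k=\lceil\alpha\rceil-1$.

\begin{assumption}\label{smooth}
The density $h$ is $\alpha$-H\"older with radius $r$. That is, its partial derivatives of order at most $k$ are bounded by $r$, and those of order $k$ are $(\alpha-k)$-H\"older continuous with constant $r$.
\end{assumption}

\begin{assumption}\label{noise}
There are $c_0>0$ and $q\in[0,\infty)$ with $P_\X(|\eta-1/2|\le t)\le c_0t^q$ for all $t>0$.
\end{assumption}

Since $|\eta-1/2|\le |g|/(2(1-s))$ and $\mu\le P_\X/(1-s)$, Assumption~\ref{noise} implies
\begin{equation}\label{margin}
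\mu(|g|\le t)\le Ct^q\qquad\text{for all }t>0 .
\end{equation}
Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\alpha,d,r,q,c_0,s$. In particular they do not depend on $\mu$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\nu(f)$ for $\int f\,d\nu$, and $Q_n$ for the empirical measure of $T$.

\subsection{Synthetic Anomalies as a Design}

A set $T'$ of synthetic anomalies consists of at most $n'$ points $X_i'\in\X$ with weights $\lambda_i>0$. We identify it with the measure $\nu=\sum_i\lambda_i\delta_{X_i'}$. With the hinge loss $\phi(t)=\max\{0,1-t\}$, the empirical risk is
\begin{equation}\label{ER}
\varepsilon_{T,T'}(f)=\frac sn\sum_{i=1}^n\phi(f(X_i))+(1-s)\sum_i\lambda_i\,\phi(-f(X_i')).
\end{equation}
When the weights are equal and sum to one, this is exactly the objective in \cite{Zhou}.

\section{Proposed Method --- Empirical Risk Minimization with Designed Synthetic Anomalies}\label{sec:method}

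The method has three versions. Version (W) uses weighted points and version (E) uses equal weights; both allow any $\mu$. Version (U) uses equal weights and is for the uniform measure on $\X$.

\subsection{ReLU Neural Networks}

Let $\sigma(t)=\max\{0,t\}$, applied coordinatewise. We denote by $\mathcal F(L,w,v)$ the set of functions
\[
x\mapsto a\cdot\sigma\big(W^{(L)}\cdots\sigma(W^{(1)}x+b^{(1)})\cdots+b^{(L)}\big)
\]
with at most $w$ units in each hidden layer and at most $v$ nonzero parameters, all in $[-1,1]$.

\subsection{Normalized Local Features}

\paragraph{Parameters.}
Let $p(y)\in\RR^D$, $D=\binom{k+d}{d}$, list the monomials in $y\in\RR^d$ of degree at most $k$, starting with $1$. Put $\Sigma=\int_{[0,1]^d}pp^\top dy$ and $c_\Sigma=\lambda_{\min}(\Sigma)/D\in(0,1]$. Fix nodes $\xi_1,\dots,\xi_J\in(0,1)$ over which the average of any polynomial of degree at most $2k$ equals its integral on $[0,1]$ (Lemma~\ref{quad}). For $\alpha\le2$ one can take the two nodes $\frac12\pm\frac1{2\sqrt3}$. Fix $\kappa_0\in(0,\frac14]$ such that all nodes lie in $[\kappa_0,1-\kappa_0)$.

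Given a resolution $K\ge2$, set
\[
\tau=K^{-\alpha},\qquad
(m,\omega)=\begin{cases}(K^{-d}\tau^q,\ K^{-d}\tau^q)&\text{in (W) and (E)},\\ (c_\Sigma K^{-d},\ 1)&\text{in (U)},\end{cases}
\qquad \zeta=m^2\tau^{q+2}.
\]
Note that $m\le\omega\le1$. Let $\kappa$ be the largest power of two not exceeding $\kappa_0\zeta$. The numbers $\zeta$ and $\kappa$ serve only as numerical tolerances.

\paragraph{Cells.}
For an offset $z\in\{0,2\kappa,\dots,1-2\kappa\}$ and $j\in\{0,\dots,K\}^d$, define
\[
y_j(x)=Kx+(z,\dots,z)-j,\qquad I_j=\{x\in\X:y_j(x)\in[0,1)^d\},\qquad p_j(x)=p(y_j(x)).
\]
The cells $I_j$ partition $\X$. Let $\B$ be the set of $x\in\X$ with $Kx_i+z\in\mathbb Z+[-\kappa,\kappa)$ for some $i$. For given $x$ and $i$ this happens for exactly one of the $1/(2\kappa)$ offsets. We can therefore fix $z$ with $\mu(\B)\le2d\kappa$. In version (U) we take $z=0$.

\paragraph{Normalization.}
Define
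\[
\gamma(t)=\min\big\{1,\max\{\omega t,\,t-1\}\big\},\qquad \Gamma(t)=\int_0^t\gamma(u)\,du,\qquad G(v)=\gamma(|v|)\frac{v}{|v|}\quad(v\in\RR^D),
\]
with $G(0)=0$. The map $G$ preserves directions. It multiplies vectors of length at most $1$ by $\omega$ and rescales vectors of length at least $2$ to unit length. For a finite measure $\nu$, let $A_j^\nu$ minimize the strongly convex function
\begin{equation}\label{Phi}
\Phi_j^\nu(A)=-\log\det A+\frac{\tau^2}2\|A\|_F^2+\frac1m\int_{I_j}\Gamma(|Ap_j|)\,d\nu
\end{equation}
over symmetric positive definite $D\times D$ matrices. For $\nu=\mu$ we write
\[
A_j=A_j^\mu,\qquad \psi_j=A_jp_j,\qquad F_j=\one_{I_j}\,G(\psi_j).
\]

\subsection{Generating the Synthetic Anomalies}

\begin{itemize}
\item[(W)] In each cell $I_j$, choose at most $D^2+2$ weighted points in the support of $\mu$ that reproduce the $\mu$-integrals over $I_j$ of $1$, $\one_\B$ and the entries of $F_jp_j^\top$. Such points exist by Lemma~\ref{quad}.
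\item[(E)] Start from the points and weights of (W). Choose integers $n_i\in\{\lfloor n'\lambda_i\rfloor,\lceil n'\lambda_i\rceil\}$ that sum to $n'$. List $X_i'$ exactly $n_i$ times, each time with weight $1/n'$.
\item[(U)] In each cell with $j\in\{0,\dots,K-1\}^d$, take the $J^d$ points with local coordinates $(\xi_{i_1},\dots,\xi_{i_d})$. Give every point weight $(JK)^{-d}$.
\end{itemize}
None of these designs uses the normal data. Designs (W) and (U) have at most $C_0K^d$ points, where $C_0=\max\{2^d(D^2+2),J^d\}$.

\subsection{Target Function Class and Empirical Risk Minimization}

In (W) and (U), compute the matrices $A_j^\nu$ from the synthetic anomalies. In (E), use the matrices from (W). Lemma~\ref{network} turns these matrices into hidden layers that compute features $\widetilde F_j:\X\to\RR^D$. These approximate $F_j$ and satisfy $\sum_j|\widetilde F_j|\le2$.

\begin{definition}[Hypothesis Space]\label{hyp}
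$\mathcal H=\big\{\sum_ja_j\cdot\widetilde F_j:\ a_j\in\RR^D,\ \sum_j|a_j|^2\le\frac14\big\}$.
\end{definition}

With $N=K^d$, we have $\mathcal H\subset\mathcal F(L,w,v)$ for $L=O(\log N)$, $w=O(N)$ and $v=O(N\log N)$. These are the orders of depth, width and sparsity used in \cite{Zhou}. Our classifier is
\begin{equation}\label{ERM}
\widehat f=\arg\min_{f\in\mathcal H}\varepsilon_{T,T'}(f),
\end{equation}
where ties are broken in favor of the smallest $\sum_j|a_j|^2$. In (W) and (U), this learner needs no information about $\mu$ other than $T'$ and the offset $z$.

\section{Theoretical Guarantees}\label{sec:theory}

Write $d_*=d+\alpha(q+2)$. Our main result bounds the excess risk of \eqref{ERM}.

\begin{theorem}\label{main}
Suppose Assumptions~\ref{smooth} and~\ref{noise} hold. Let $0<\delta<1$ and $\ell=\log(e/\delta)$. Put
\[
(d_1,d_2)=\begin{cases}(d_*,\ d)&\text{in version (W)},\\ (d_*,\ d+\alpha(q+1))&\text{in version (E)},\\ (d+2\alpha,\ d)&\text{in version (U)},\end{cases}
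\qquad K=\Big\lfloor\min\big\{(n/\ell)^{1/d_1},(n'/C_0)^{1/d_2}\big\}\Big\rfloor ,
\]
and suppose $K\ge2$. Then the method uses at most $n'$ synthetic anomalies, and with probability at least $1-\delta$,
\begin{equation}\label{new}
R(\widehat f)-R^*\le C\left[\Big(\frac\ell n\Big)^{\frac{\alpha(q+1)}{d_1}}+\Big(\frac1{n'}\Big)^{\frac{\alpha(q+1)}{d_2}}\right].
\end{equation}
With $\ell=1$, the same bound holds for $\EE R(\widehat f)-R^*$. In version (W), these conclusions remain true when $T'$ is rounded as in Lemma~\ref{design}, so that $T'$ and $z$ together occupy $O(n'\log n')$ bits.
\end{theorem}

The proof is in Supplement~\ref{sec:proofmain}. If $K<2$, then \eqref{new} holds trivially for any classifier once $C$ is large enough. If one prefers a resolution that does not depend on $\delta$, one can compute $K$ with $\ell=1$. The proof then gives the bound for $\ell=1$, multiplied by $\log^{q+1}(e/\delta)$, with probability $1-\delta$.

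Compared with \eqref{old}, the exponent of $n'$ is strictly larger in all three versions, for all $\alpha$, $q$ and $d$. The logarithms in $n$ and $n'$ disappear, and no condition on the relative sizes of $n$ and $n'$ is needed. Versions (E) and (U) minimize the original unweighted objective. In version (U) the exponent of $n$ is also strictly larger when $q>0$.

The same improvements hold for estimating the normal region.

\begin{theorem}\label{level}
In the setting of Theorem~\ref{main}, with probability at least $1-\delta$,
\[
S_{\mu,h,\rho}(\widehat f)\le C\big[(\ell/n)^{\alpha q/d_1}+(n')^{-\alpha q/d_2}\big].
\]
\end{theorem}

We next show that version (W) is essentially the best possible. A single real number can encode any amount of information, so a lower bound that covers all designs and all learners has to limit the precision of $T'$.

\begin{theorem}\label{lower}
There is $r_0=r_0(\alpha,d,s)$ such that the following holds for $r\ge r_0$ and $c_0\ge6^q$. For a possibly randomized classifier $\widehat f$, let $\mathfrak R$ be the supremum of $\EE R(\widehat f)-R^*$ over all pairs $(\mu,h)$ that satisfy Assumptions~\ref{smooth} and~\ref{noise}.
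\begin{enumerate}
\item[(i)] If $\widehat f$ is computed from $T$ and $\mu$, then $\mathfrak R\ge c\,n^{-\alpha(q+1)/d_*}$.
\item[(ii)] If $\widehat f$ is computed only from $T$ and $n'$ i.i.d.\ draws from $\mu$, then $\mathfrak R\ge c\,(n')^{-\alpha(q+1)/d_*}$.
\item[(iii)] If $\widehat f$ is computed only from $T$ and a message of $B\ge1$ bits, which may depend on $\mu$ and $T$ in any way, then $\mathfrak R\ge c\,B^{-\alpha(q+1)/d}$.
\end{enumerate}
\end{theorem}

The proof is in Supplement~\ref{sec:prooflower}. By (i) and (ii), no learner that sees only the two i.i.d.\ samples can improve the exponent in \eqref{old}. Now allow any design that is stored with $C\log n'$ bits per point, for a large enough constant $C$. By (i), (iii) and Theorem~\ref{main}, the best achievable risk satisfies
\[
c\Big[n^{-\frac{\alpha(q+1)}{d_*}}+(n'\log n')^{-\frac{\alpha(q+1)}d}\Big]\le\inf\mathfrak R\le C\Big[n^{-\frac{\alpha(q+1)}{d_*}}+(n')^{-\frac{\alpha(q+1)}d}\Big].
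\]
So of order $n^{d/d_*}$ synthetic anomalies suffice for the minimax rate, and of order $n^{d/d_*}/\log n$ are necessary.

Finally, a polynomial saving is possible without changing the hypothesis space of \cite{Zhou}. Let $\sigma_\tau(t)=\max\{-1,\min\{1,t/\tau\}\}$. Their class is
\[
\mathcal H_\tau=\{\sigma_\tau\circ f:f\in\mathcal F(L^*,w^*,v^*)\},
\]
with $L^*,w^*,v^*$ as in Lemma~\ref{SH}(i) for $\beta=\alpha$, $d'=d$, $N=K^d$ and $M=\lceil(1+\alpha/d)\log_2N\rceil$.\footnote{The definition in \cite{Zhou} is written with a linear span, but the covering number estimate there concerns the class displayed here.} With the parameters of version (W), define a pilot estimate of $g$ by
\begin{equation}\label{pilot}
\widehat g(x)=m^{-1}\big\{sQ_n(F_j)-(1-s)\mu(F_j)\big\}\cdot\psi_j(x),\qquad x\in I_j .
\end{equation}
Put $W=\min\{1,\max\{\tau,|\widehat g|\}\}$ and $Z=\mu(1/W)$. Given $T$, draw $X_1',\dots,X_{n'}'$ independently from $(ZW)^{-1}d\mu$ and set $\lambda_i=ZW(X_i')/n'$. This places more synthetic anomalies near the estimated boundary, while $\EE[\nu(f)\mid T]=\mu(f)$ for every bounded $f$.

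\begin{theorem}\label{full}
Suppose Assumptions~\ref{smooth} and~\ref{noise} hold. Let $n,n'\ge3$, $0<\delta<1$, $\ell=\log(e/\delta)$ and $d_3=d+\alpha\max\{2,q+1\}$. Suppose that
\[
K=\left\lfloor\min\left\{\Big(\frac n{\ell\log^3n}\Big)^{1/d_*},\Big(\frac{n'}{\ell\log^4n'}\Big)^{1/d_3}\right\}\right\rfloor
\]
exceeds a constant depending on $\alpha,d,r$. With the synthetic anomalies just described, with probability at least $1-\delta$, every minimizer $\widehat f$ of \eqref{ER} over $\mathcal H_\tau$ satisfies
\[
R(\widehat f)-R^*\le C\left[\Big(\frac{\ell\log^3n}n\Big)^{\frac{\alpha(q+1)}{d_*}}+\Big(\frac{\ell\log^4n'}{n'}\Big)^{\frac{\alpha(q+1)}{d_3}}\right].
\]
\end{theorem}

The proof is in Supplement~\ref{sec:prooffull}. Since $d_3=d_*-\alpha\min\{q,1\}$, this improves the exponent of $n'$ in \eqref{old} for every $q>0$.

\section{Discussions}\label{sec:disc}

Our results have several limitations. Designs (W) and (E) require integrals against $\mu$, whereas the method of \cite{Zhou} only samples from it. Design (U) is explicit. As in \cite{Zhou}, the tuning uses $\alpha$ and $q$. The saving in $n'$ is modest when $d$ is much larger than $\alpha(q+2)$. We report no experiments.

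In Theorem~\ref{main} the hidden layers are computed from the design and are not fitted to the labels. In return, the method involves only convex problems of fixed dimension, and the minimizer \eqref{ERM} has a closed form.

Theorem~\ref{full} trains all layers, but its pilot is already a rate-optimal detector. It should be read as a statement about how many synthetic anomalies the fully trained network needs. We do not know whether its exponent is sharp, or whether the exponent in version (E) is sharp for unweighted risk minimization.

\section{Related Works}\label{sec:related}

\subsection{Rates for Classification and Level Sets}
The reduction of level set estimation to classification is due to Steinwart, Hush and Scovel \cite{SHS}. For a single i.i.d.\ labeled sample, Audibert and Tsybakov \cite{AT} found the minimax exponent $\alpha(q+1)/d_*$. Hinge-loss networks attain it up to logarithms \cite{KOK,ZSZ}, and Nagler \cite{Nagler} has removed the logarithms in ReLU regression. For Lebesgue reference measure, Rigollet and Vert \cite{RV} obtained the exponent $\alpha(q+1)/(d+2\alpha)$ with kernel plug-in estimators and proved it optimal when $\alpha q\le1$. The exponents of $n$ in our bounds are thus known. The contribution here is the dependence on $n'$, for which \cite{Zhou,Lau} are the best earlier results we know of. Parts (i) and (ii) of Theorem~\ref{lower} adapt the hypercube argument of \cite{AT} to two samples.

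\subsection{Quadrature, Coresets and Subsampling}
Viewing artificial background points as quadrature nodes is standard in parametric point process models \cite{BT,WS}. The closest nonparametric work is that of Turner, Liu and Rigollet \cite{TLR}. They compress the observed sample for $L^2$ estimation of a Lebesgue density. Carath\'eodory's theorem gives them weighted coresets of size $n^{d/(d+2\alpha)+\epsilon}$, and an information bound shows that this is nearly optimal. We borrow this pairing of moment matching with a bound on information. Our setting differs in that the reference measure is compressed, it may be arbitrary, and the loss is the excess risk under a noise condition. The sampling in Theorem~\ref{full} is in the spirit of local case-control sampling \cite{FH}.

\subsection{Normalized Features}
Choosing a basis by maximizing a determinant goes back to John's ellipsoid and to Lewis's bases for subspaces of $L^p$ \cite{Lewis}. Problem \eqref{Phi} is a regularized variant that combines the $L^\infty$ and $L^1$ cases. We also use the known fact that the hinge loss is linear on a small norm ball, where its minimizer is a difference of class means \cite{vRMW}.

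\section{Conclusion}\label{sec:concl}

A neural anomaly detector does not need as many synthetic anomalies as normal samples. With a suitable design, of order $n^{d/(d+\alpha(q+2))}$ of them give the minimax rate uniformly over all reference measures. No finite-precision design can reduce this number by more than a logarithmic factor.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Auxiliary Lemmas}

The three lemmas in this section are known results.

\begin{lemma}[Quadrature]\label{quad}
\leavevmode
\begin{enumerate}
\item[(i)] \textup{\cite{Richter,BayerT}} Given $M$ real integrable functions on a finite measure space, there is a positive combination of at most $M$ point masses in that space that gives each function the same integral.
\item[(ii)] \textup{\cite{SZ}} Given finitely many continuous integrable functions on $(0,1)$, there is a finite subset of $(0,1)$ over which the average of each function equals its Lebesgue integral.
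\end{enumerate}
\end{lemma}

\begin{lemma}[Theorem 5, Lemma A.2 and Lemma 5 of \cite{SchH}]\label{SH}
\leavevmode
\begin{enumerate}
\item[(i)] Let $u$ be $\beta$-H\"older with radius $r'$ on $[0,1]^{d'}$. There are $N_0$ and $C'$, depending only on $\beta,r',d'$, with the following property. For all integers $N\ge N_0$ and $M\ge1$, some $f\in\mathcal F(L^*,w^*,v^*)$ has $\|f-u\|_\infty\le C'(N2^{-M}+N^{-\beta/d'})$, where
\begin{gather*}
L^*=8+(M+5)(1+\lceil\log_2\max\{d',\beta\}\rceil),\qquad w^*=6(d'+\lceil\beta\rceil)N,\\
v^*=141(d'+\beta+1)^{3+d'}N(M+6).
\end{gather*}
\item[(ii)] Some network of depth $M+4$ and width $6$, with parameters in $[-1,1]$, approximates the product on $[0,1]^2$ within $2^{-M}$.
\item[(iii)] For $0<\epsilon\le\frac12$, the class $\mathcal F(L,w,v)$ on $\X$ has an $\epsilon$-net in the supremum norm whose cardinality has logarithm at most $CvL\log(Lw/\epsilon)$.
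\end{enumerate}
\end{lemma}

For a random variable $V$ we write $\|V\|_{L^\ell}=(\EE|V|^\ell)^{1/\ell}$.

\begin{lemma}[Bernstein's inequality]\label{bern}
Let $\bar V$ be the average of $n$ i.i.d.\ copies of $V$, where $|V|\le b$ and $\EE V^2\le v$. For $x\ge1$, with probability at least $1-2e^{-x}$, we have $|\bar V-\EE V|\le C(\sqrt{vx/n}+bx/n)$. The same bound holds for $\|\bar V-\EE V\|_{L^x}$. Here $C$ is an absolute constant.
\end{lemma}

\section{Properties of the Construction}

\subsection{The Normalization}

The function $v\mapsto\Gamma(|v|)$ is convex and continuously differentiable, with gradient $G$. We have $|G|\le1$. Also, $G$ is $1$-Lipschitz, because its Jacobian has eigenvalues $\gamma'(|v|)$ and $\gamma(|v|)/|v|$ almost everywhere, and both lie in $[0,1]$. On $I_j$ we have $1\le|p_j|\le\sqrt D$.

\begin{lemma}\label{norm}
For every finite measure $\nu$, the minimizer $A_j^\nu$ exists and is the unique symmetric positive definite solution of
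\begin{equation}\label{foc}
A^{-1}=\tau^2A+\frac1m\int_{I_j}G(Ap_j)\,p_j^\top d\nu .
\end{equation}
It satisfies $\|A_j^\nu\|\le1/\tau$ and
\begin{equation}\label{stab}
\|A_j^\nu-A_j\|_F\le\frac1{m\tau^2}\big\|\nu(F_jp_j^\top)-\mu(F_jp_j^\top)\big\|_F .
\end{equation}
Moreover, in all three versions,
\begin{equation}\label{mass}
\max_j\mu(|F_j|)\le Cm,\qquad \sum_j\int_{I_j\cap\{|\psi_j|>2\}}|\psi_j|\,d\mu\le C\tau^q .
\end{equation}
In version (U), $F_j=A_jp_j$ on $I_j$ for all $j\in\{0,\dots,K-1\}^d$.
\end{lemma}

\begin{proof}
On the positive definite cone, $\Phi_j^\nu$ is $\tau^2$-strongly convex. It tends to infinity when an eigenvalue tends to $0$ or $\infty$. Hence it has a unique minimizer.

Formula \eqref{Phi} makes sense for all matrices with positive determinant, and it is unchanged when $A$ is multiplied on the left by a rotation. By polar decomposition, $A_j^\nu$ also minimizes it over this larger open set. So the full gradient
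\[
\nabla\Phi_j^\nu(A)=-(A^{-1})^\top+\tau^2A+\frac1m\int_{I_j}G(Ap_j)p_j^\top d\nu
\]
vanishes at $A_j^\nu$, which is \eqref{foc}. Conversely, by convexity, any positive definite solution of \eqref{foc} is the minimizer. Strong convexity gives
\[
\tau^2\|A_j-A_j^\nu\|_F\le\|\nabla\Phi_j^\nu(A_j)\|_F=\|\nabla\Phi_j^\nu(A_j)-\nabla\Phi_j^\mu(A_j)\|_F ,
\]
which is \eqref{stab}.

Multiplying \eqref{foc} on the right by $A$ gives
\[
\mathrm{Id}=\tau^2A^2+\frac1m\int_{I_j}G(Ap_j)(Ap_j)^\top d\nu .
\]
Both terms on the right are positive semidefinite, so $\|A\|\le1/\tau$. Taking traces with $\nu=\mu$ gives
\begin{equation}\label{trace}
\int_{I_j}\gamma(|\psi_j|)\,|\psi_j|\,d\mu\le Dm .
\end{equation}
We have $\gamma(t)\le\omega$ for $t\le1$ and $\gamma(t)\le t\gamma(t)$ for $t\ge1$. Therefore $\mu(|F_j|)\le\omega\mu(I_j)+Dm$. In (W) and (E) we have $\omega\mu(I_j)\le m$, and in (U) we have $\omega\mu(I_j)\le m/c_\Sigma$. This proves the first bound in \eqref{mass}.

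Since $\gamma(t)=1$ for $t\ge2$, \eqref{trace} bounds the sum in \eqref{mass} by $(K+1)^dDm$. In (W) and (E) this is at most $2^dD\tau^q$.

In (U), the cells with some $j_i=K$ are $\mu$-null, and the others have $\int_{I_j}p_jp_j^\top d\mu=K^{-d}\Sigma$. The matrix $A=(\tau^2\mathrm{Id}+\Sigma/c_\Sigma)^{-1/2}$ has $\|A\|\le D^{-1/2}$. So on $I_j$ we have $|Ap_j|\le1$ and $G(Ap_j)=Ap_j$. It follows that $A$ solves \eqref{foc} for $\nu=\mu$, and hence $A_j=A$. This proves the last claim and shows that the sum in \eqref{mass} is zero.
\end{proof}

\subsection{The Designs}

Call a measure $\nu$ \emph{matched} if
\begin{equation}\label{matched}
\nu(\X)\le1,\qquad\nu(\B)\le2d\kappa,\qquad\max_j\big\|\nu(F_jp_j^\top)-\mu(F_jp_j^\top)\big\|_F\le m\tau^2\zeta .
\end{equation}

\begin{lemma}\label{design}
Designs (W) and (U) are matched. Design (W) remains matched when its weights and local coordinates are rounded down to multiples of a suitable power of two $\epsilon\ge K^{-C}$. The rounded design and the offset $z$ can be written in $O(K^d\log K)$ bits.
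\end{lemma}

\begin{proof}
For (W), we have $\nu(\X)=1$, $\nu(\B)=\mu(\B)$ and exact equality of the moments by construction. For (U), no point lies in $\B$. On each cell of positive measure, the entries of $F_jp_j^\top$ are polynomials of degree at most $2k$ by Lemma~\ref{norm}. The product rule integrates them exactly.

Now let $\epsilon\le\kappa$ be a power of two. Both $\kappa$ and $z$ are multiples of $\epsilon$. Rounding down therefore keeps each point in $\X$ and in its cell, and does not change whether it lies in $\B$. The weights do not increase, so the first two conditions in \eqref{matched} persist.

On $I_j$, as a function of the local coordinates, $F_jp_j^\top$ is bounded by $\sqrt D$ and is $(C/\tau)$-Lipschitz. A cell has at most $D^2+2$ points, so its moment matrix changes by at most $C\epsilon/\tau$. Take the largest power of two $\epsilon\le\kappa$ for which this is at most $m\tau^2\zeta$. Then each cell index, local coordinate and weight takes $O(\log K)$ bits, and so does $z$.
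\end{proof}

\subsection{The Hidden Layers}

\begin{lemma}\label{network}
Let $A_j'$ be matrices with $\|A_j'\|\le1/\tau$. There are functions $F_j^\circ,\widetilde F_j:\X\to\RR^D$ with the following properties.
\begin{enumerate}
\item[(i)] $|F_j^\circ|\le\one_{I_j}$ everywhere, and $F_j^\circ=\one_{I_j}G(A_j'p_j)$ outside $\B$.
\item[(ii)] $\sum_j|\widetilde F_j-F_j^\circ|\le\zeta$ everywhere. In particular, $\sum_j|\widetilde F_j|\le2$.
\item[(iii)] The vectors $\sigma(\widetilde F_j)$ and $\sigma(-\widetilde F_j)$ form the last hidden layer of a ReLU network of depth $O(\log K)$ and width $O(K^d)$, with $O(K^d\log K)$ nonzero parameters, all in $[-1,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cl$ denote coordinatewise clipping to $[0,1]$, and set
\[
\chi_j=\cl\Big(\kappa^{-1}\min_{i\le d}\min\{y_{j,i},1-y_{j,i}\}\Big),\qquad\Psi=\sum_j\chi_j\,A_j'\,p(\cl y_j),\qquad F_j^\circ=\chi_j\,G(\Psi).
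\]
Since $0\le\chi_j\le\one_{I_j}$, and $\chi_j=\one_{I_j}$ outside $\B$, property (i) holds.

With $\iota(u)=\max\{u,1\}^{-1/2}$ we can write
\[
G(v)=\min\big\{\iota(|v|^2),\ \max\{\omega,1-\iota(|v|^2)\}\big\}\,v .
\]
Minima, maxima and clipping are exactly representable by ReLU units. So all the $F_j^\circ$ are computed, in a bounded number of stages, by affine maps with $O(K^d)$ nonzero coefficients in total, $O(K^d)$ ReLU units, $O(K^d)$ products of two numbers, and one evaluation of $\iota$. All coefficients and intermediate values are at most $\Lambda=K^{C}$ in absolute value.

Fix a constant $b\ge1$. We approximate the products and $\iota$ within $K^{-b}$. A product on $[-2\Lambda,2\Lambda]^2$ reduces by affine maps to a product on $[0,1]^2$. Lemma~\ref{SH}(ii) thus handles it with bounded width and depth $O(\log K)$. For $u\le2\Lambda$, telescoping gives
\[
\iota(u)=1+\sum_{i=0}^{\lceil\log_2\Lambda\rceil}2^{-i/2}\Big\{\big(1+\cl(2^{-i}u-1)\big)^{-1/2}-1\Big\}.
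\]
The function $(1+t)^{-1/2}$ is smooth on $[0,1]$. Apply Lemma~\ref{SH}(i) with $d'=1$, $\beta=2b$, $N=O(\sqrt K)$ and $M=O(\log K)$ to approximate it within $K^{-b}/4$. This approximates $\iota$ within $K^{-b}$, using depth $O(\log K)$ and $O(\sqrt K\log^2K)=O(K)$ parameters.

Every exact operation is $K^{C}$-Lipschitz for inputs in $[-2\Lambda,2\Lambda]$, and the number of stages is bounded. By induction over the stages, the total error is at most $K^{C-b}$, with $C$ independent of $b$, provided $b$ is large enough to keep all values in $[-2\Lambda,2\Lambda]$. Since $\zeta\ge K^{-C}$, a large enough $b$ gives (ii).

It remains to bound the parameters. Carry each real number $u$ as the pair $(\sigma(u),\sigma(-u))$. A value can be doubled with unit weights by duplicating a unit and adding the two copies. Hence any coefficient or bias of size $K^{C}$ costs $O(\log K)$ layers of bounded width. Padding parallel branches with identity layers gives (iii).
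\end{proof}

\section{Proof of Theorems~\ref{main} and~\ref{level}}\label{sec:proofmain}

We analyze any nonrandom features $\widetilde F_j$ and any nonrandom measure $\nu$ with $\nu(\X)\le1$ that satisfy
\begin{equation}\label{cond}
\sum_j|\widetilde F_j|\le2,\qquad\int\sum_j|\widetilde F_j-F_j|\,d\mu\le C\zeta,\qquad\max_j\big|\nu(\widetilde F_j)-\mu(F_j)\big|\le Cm\tau .
\end{equation}
Section~\ref{sec:combine} verifies these conditions for the three versions.

\subsection{Error Decomposition}

Define
\[
\widehat\beta_j=\frac1m\big\{sQ_n(\widetilde F_j)-(1-s)\nu(\widetilde F_j)\big\},
\]
so that $|\widehat\beta_j|\le2/m$. For $x\in I_j$, let $u(x)=\gamma(|\psi_j(x)|)/|\psi_j(x)|$. Then $F_j=u\psi_j$ on $I_j$. Since $0<|\psi_j|\le\sqrt D/\tau$ there,
\[
u\ge\min\{\omega,1/|\psi_j|\}\ge m\tau/\sqrt D .
\]
Put
\begin{equation}\label{U}
\widehat g=\frac1u\sum_j\widehat\beta_j\cdot\widetilde F_j,\qquad U=\int\big(\tau+2|\widehat g-g|-|g|\big)_+\,d\mu .
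\end{equation}

\begin{lemma}\label{reduce}
The minimizer \eqref{ERM} satisfies $R(\widehat f)-R^*+\tau S_{\mu,h,\rho}(\widehat f)\le U$.
\end{lemma}

\begin{proof}
Every $f=\sum_ja_j\cdot\widetilde F_j$ in $\mathcal H$ has $|f|\le1$, and $\phi$ is affine on $[-1,1]$. Hence
\[
\varepsilon_{T,T'}(f)=s+(1-s)\nu(\X)-m\sum_ja_j\cdot\widehat\beta_j .
\]
The minimizing vector $(a_j)$ is a positive multiple of $(\widehat\beta_j)$. If the latter is zero, so is the former, by the tie-breaking rule. Thus $\{\widehat f>0\}=\{\widehat g>0\}$. On $\{\widehat g>0\}\Delta\{g>0\}$ we have $|\widehat g-g|\ge|g|$, so the integrand of $U$ is at least $\tau+|g|$ there. The claim follows from \eqref{excess}.
\end{proof}

The cell $I_j$ is convex and contains $j/K$. Write the Taylor polynomial of $g$ of degree $k$ at $j/K$ as $\theta_j\cdot p_j$. Assumption~\ref{smooth} gives
\begin{equation}\label{taylor}
|\theta_j|\le C,\qquad\sup_{I_j}|g-\theta_j\cdot p_j|\le C\tau .
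\end{equation}
Let $\beta_j=A_j^{-1}\theta_j$, so that $\beta_j\cdot\psi_j=\theta_j\cdot p_j$. For $x\in I_j$ we have $u(x)^{-1}\sum_i\widehat\beta_i\cdot F_i(x)=\widehat\beta_j\cdot\psi_j(x)$. Therefore, on $I_j$,
\begin{equation}\label{decomp}
|\widehat g-g|\le C\tau+|\widehat\beta_j-\beta_j|\,|\psi_j|+\Xi,\qquad\text{where }\ \Xi=\frac{2\sqrt D}{m^2\tau}\sum_i|\widetilde F_i-F_i| .
\end{equation}
By \eqref{cond} and the definition of $\zeta$, we have $\mu(\Xi)\le C\tau^{q+1}$. We split $\widehat\beta_j-\beta_j$ into the approximation error $\EE\widehat\beta_j-\beta_j$ and the estimation error $\widehat\beta_j-\EE\widehat\beta_j$.

\subsection{Upper Bound of the Approximation Error}

\begin{lemma}\label{bias}
For every $j$, $|\EE\widehat\beta_j-\beta_j|\le C\tau$.
\end{lemma}

\begin{proof}
We have $\EE\widehat\beta_j=m^{-1}\{s\mu(h\widetilde F_j)-(1-s)\nu(\widetilde F_j)\}$. By \eqref{cond}, together with $h\le r$ and $\zeta\le m\tau$, this is within $C\tau$ of $m^{-1}\mu(gF_j)$. By \eqref{taylor} and the first bound in \eqref{mass}, the latter is within $C\tau$ of $m^{-1}\mu(F_jp_j^\top)\theta_j$. Finally, \eqref{foc} gives
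\[
m^{-1}\mu(F_jp_j^\top)\theta_j=\beta_j-\tau^2A_j\theta_j,
\]
and $|\tau^2A_j\theta_j|\le\tau|\theta_j|\le C\tau$.
\end{proof}

\subsection{Upper Bound of the Estimation Error}

For $\ell\ge1$ put
\[
t_\ell=\tau+\sqrt{\frac\ell{nm}}+\frac\ell{nm}.
\]

\begin{lemma}\label{var}
For every $j$ and every $\ell\ge1$, $\|\widehat\beta_j-\EE\widehat\beta_j\|_{L^{(q+2)\ell}}\le Ct_\ell$.
\end{lemma}

\begin{proof}
We have $\widehat\beta_j-\EE\widehat\beta_j=(s/m)(Q_n-Q)(\widetilde F_j)$ and $|\widetilde F_j|\le2$. By \eqref{mass} and \eqref{cond},
\[
Q(|\widetilde F_j|^2)\le2r\,\mu(|\widetilde F_j|)\le C(m+\zeta)\le Cm .
\]
Apply Lemma~\ref{bern} to each of the $D$ coordinates and divide by $m$.
\end{proof}

\subsection{Combining the Error Bounds}\label{sec:combine}

We integrate the moment bounds over $x$. This avoids a union bound over the cells, which would cost a logarithm.

\begin{proposition}\label{key}
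Under \eqref{cond}, $\|U\|_{L^\ell}\le Ct_\ell^{q+1}$ for every $\ell\ge1$. Consequently, $U\le Ct_\ell^{q+1}$ with probability at least $1-e^{-\ell}$.
\end{proposition}

\begin{proof}
Write $t=t_\ell$. By \eqref{decomp}, the integrand of $U$ on $I_j$ is at most
\[
(V_j-|g|)_++2|\widehat\beta_j-\beta_j|\,|\psi_j|\,\one\{|\psi_j|>2\}+2\Xi,\qquad\text{where }\ V_j=C\tau+4|\widehat\beta_j-\beta_j| .
\]
Lemmas~\ref{bias} and~\ref{var} give $\|V_j\|_{L^{(q+2)\ell}}\le Ct$. For $V\ge0$ and $a>0$ we have $(V-a)_+\le\min\{V,V^{q+2}/a^{q+1}\}$. So for each $x\in I_j$,
\[
\big\|(V_j-|g(x)|)_+\big\|_{L^\ell}\le Ct\min\big\{1,(t/|g(x)|)^{q+1}\big\},
\]
where the minimum is $1$ if $g(x)=0$. By \eqref{margin},
\[
\int\min\big\{1,(t/|g|)^{q+1}\big\}\,d\mu=\int_0^1\mu\big(|g|<tv^{-1/(q+1)}\big)\,dv\le Ct^q\int_0^1v^{-q/(q+1)}\,dv\le Ct^q .
\]
Minkowski's integral inequality and the second bound in \eqref{mass} now give
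\[
\|U\|_{L^\ell}\le Ct^{q+1}+Ct\tau^q+C\tau^{q+1}\le Ct^{q+1}.
\]
Finally, Markov's inequality gives $\Pr(U>e\|U\|_{L^\ell})\le e^{-\ell}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{level}]
We first verify \eqref{cond}. Its first condition is part of Lemma~\ref{network}.

In versions (W) and (U), and for the rounded design, $\nu$ is matched by Lemma~\ref{design}. Then \eqref{stab} gives $\|A_j^\nu-A_j\|_F\le\zeta$. Since $G$ is $1$-Lipschitz, Lemma~\ref{network} with $A_j'=A_j^\nu$ yields
\[
\sum_j|\widetilde F_j-F_j|\le(1+\sqrt D)\zeta+2\cdot\one_\B .
\]
The right side has integral at most $C\zeta$ under both $\mu$ and $\nu$. This gives the second condition in \eqref{cond}, and also $|\nu(\widetilde F_j)-\nu(F_j)|\le C\zeta$. The first column of $F_jp_j^\top$ is $F_j$, so \eqref{matched} gives $|\nu(F_j)-\mu(F_j)|\le\zeta$. Since $\zeta\le m\tau$, the third condition follows.

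Version (E) has the same features as (W), so only the third condition needs checking. Let $\nu$ be design (W) and $\bar\nu$ be design (E). Corresponding point masses differ by at most $1/n'$, and each cell has at most $D^2+2$ distinct points. By Lemma~\ref{network}(i) and (ii),
\[
|\bar\nu(\widetilde F_j)-\nu(\widetilde F_j)|\le\frac{D^2+2}{n'}+2\zeta\le Cm\tau,
\]
because $n'\ge K^{d+\alpha(q+1)}=1/(m\tau)$.

In every version, $n'\ge C_0K^d$, so there are at most $n'$ synthetic anomalies. The bit count follows from Lemma~\ref{design}. Also $K^{d_1}\le n/\ell$, which gives $\ell/(nm)\le\tau^2/c_\Sigma$ and hence $t_\ell\le C\tau$. By Lemma~\ref{reduce} and Proposition~\ref{key}, with probability at least $1-\delta$,
\[
R(\widehat f)-R^*\le C\tau^{q+1}\qquad\text{and}\qquad S_{\mu,h,\rho}(\widehat f)\le C\tau^q .
\]
The choice of $K$ gives $\tau\le C\max\{(\ell/n)^{\alpha/d_1},(n')^{-\alpha/d_2}\}$, and both high-probability bounds follow.

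If $K$ is computed with $\ell=1$, the bound on $\|U\|_{L^1}$ gives the statement in expectation. For that $K$ we also have $t_\ell\le C\ell\tau$ for all $\ell\ge1$, which gives the variant mentioned after Theorem~\ref{main}.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{sec:prooflower}

\paragraph{Construction.}
Let $M\ge1$ be an integer and put
\[
t=\tfrac12M^{-\alpha/d},\qquad H=2(1+\rho),\qquad\pi=\frac{t^q}{2HM}.
\]
Choose $2M$ points $x_{i,\pm}$, $i\le M$, that are the centers of disjoint balls of radius $cM^{-1/d}$ inside $[0,\frac12]^d$. Fix two further points $o_+,o_-\in\X\setminus[0,\frac12]^d$. For $\vartheta\in\{-1,1\}^M$ we define two models:
\begin{align*}
\text{Model I:}&\qquad\mu\{x_{i,\pm}\}=\pi,&&Q\{x_{i,\pm}\}=\rho\pi(1\pm\vartheta_it);\\
\text{Model II:}&\qquad\mu\{x_{i,\pm}\}=\pi(1\mp\vartheta_it),&&Q\{x_{i,\pm}\}=\rho\pi .
\end{align*}
In both, put $Q\{o_+\}=1-\rho t^q/H$ and $\mu\{o_+\}=Q\{o_+\}/H$. The remaining $\mu$-mass, which is at least $1-2/H>0$, goes to $o_-$, and $Q\{o_-\}=0$. Note that $\mu$ does not depend on $\vartheta$ in Model I, and $Q$ does not depend on $\vartheta$ in Model II.

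\paragraph{The assumptions hold.}
Fix a smooth $h_0\ge0$ that equals $\rho$ on $[0,\frac12]^d$, $H$ at $o_+$ and $0$ at $o_-$. The required values of $dQ/d\mu$ at the points $x_{i,\pm}$ are positive and within $2\rho t\le\rho M^{-\alpha/d}$ of $\rho$. We attain them by adding to $h_0$, inside each ball, a rescaled multiple of one fixed smooth bump. The resulting $h\ge0$ is $\alpha$-H\"older with a radius $r_0(\alpha,d,s)$ that does not depend on $M$.

At each $x_{i,\pm}$ we have $|\eta-\frac12|\ge t/(2(2+t))\ge t/5$. These points have total $P_\X$-mass $2(1-s)t^q/H\le t^q$. At $o_\pm$ we have $|\eta-\frac12|\ge\frac16$. Hence Assumption~\ref{noise} holds with $c_0=6^q$.

\paragraph{Reduction to estimating $\vartheta$.}
In both models, $sQ\{x_{i,+}\}-(1-s)\mu\{x_{i,+}\}=(1-s)\pi t\vartheta_i$. Let $\widehat\vartheta_i$ be the label that $\widehat f$ gives to $x_{i,+}$, and let $d_H$ denote the Hamming distance. By \eqref{excess},
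\[
R(\widehat f)-R^*\ge(1-s)\pi t\,d_H(\widehat\vartheta,\vartheta)=c\,M^{-\alpha(q+1)/d}\cdot\frac{d_H(\widehat\vartheta,\vartheta)}M .
\]
Draw $\vartheta$ uniformly at random. In each part it suffices to show that $\EE\,d_H(\widehat\vartheta,\vartheta)\ge M/8$ for the stated $M$.

\paragraph{Parts (i) and (ii).}
Flipping one $\vartheta_i$ changes $Q$ in Model I, or $\mu$ in Model II, at two points. The squared Hellinger distance $\sum_x(\sqrt{P\{x\}}-\sqrt{P'\{x\}})^2$ between the two measures is at most
\[
2\max\{1,\rho\}\,\pi\,\big(\sqrt{1+t}-\sqrt{1-t}\big)^2\le2H\pi t^2=\frac{t^{q+2}}M\le\frac14M^{-d_*/d}.
\]
For (i), use Model I with $M=\lceil n^{d/d_*}\rceil$. For (ii), use Model II with $M=\lceil(n')^{d/d_*}\rceil$. Squared Hellinger distance is subadditive over products. So in each case the two laws of the learner's input are within squared Hellinger distance $\frac14$, and hence within total variation distance $\frac12$. Thus $\Pr(\widehat\vartheta_i\ne\vartheta_i)\ge\frac14$ for every $i$.

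\paragraph{Part (iii).}
Use Model II with $M=8(B+1)$. Condition on $T$ and on the learner's randomness, which are independent of $\vartheta$. Then $\widehat\vartheta$ lies in a fixed list of at most $2^B$ vectors. By Hoeffding's inequality, $\vartheta$ is within Hamming distance $M/4$ of a given vector with probability at most $e^{-M/8}$. Hence $\Pr(d_H(\widehat\vartheta,\vartheta)\le M/4)\le2^Be^{-(B+1)}\le\frac12$, and the claim follows. \qed

\section{Proof of Theorem~\ref{full}}\label{sec:prooffull}

\paragraph{The pilot.}
Conditions \eqref{cond} hold trivially for $\widetilde F_j=F_j$ and $\nu=\mu$. In that case the function $\widehat g$ in \eqref{U} is the pilot \eqref{pilot}. Since $K^{d_*}\le n/\ell$, Proposition~\ref{key} shows that the event $\Omega=\{U\le C\tau^{q+1}\}$ has probability at least $1-\delta/e$. This event depends only on $T$.

We need two bounds on $W$. The first is
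\begin{equation}\label{W}
W\le\tau+|g|+|\widehat g-g|\le2|g|+\big(\tau+2|\widehat g-g|-|g|\big)_+ .
\end{equation}
For the second, note that the set $\{2|\widehat g-g|>|g|\}$ has $\mu$-measure at most $U/\tau$, and $W\ge\tau$ everywhere. Outside that set, $W\ge\min\{1,\max\{\tau,|g|/2\}\}$. By \eqref{margin}, on $\Omega$,
\begin{equation}\label{Z}
Z\le\frac U{\tau^2}+1+\int_1^{1/\tau}\mu(|g|<2/v)\,dv\le C\tau^{-(1-q)_+}\log K .
\end{equation}

\paragraph{Approximation error.}
For $f:\X\to[-1,1]$, put
\[
\mathcal E(f)=\int|g|\,|f_c-f|\,d\mu,\qquad\widehat{\mathcal E}(f)=\varepsilon_{T,T'}(f)-\varepsilon_{T,T'}(f_c).
\]
By \eqref{excess}, $R(f)-R^*\le\mathcal E(f)$. We bound the approximation error as in \cite{Zhou}. Lemma~\ref{SH}(i) gives $\widetilde g\in\mathcal F(L^*,w^*,v^*)$ with $\|\widetilde g-g\|_\infty\le C\tau$. The function $f_0=\sigma_\tau\circ\widetilde g\in\mathcal H_\tau$ equals $f_c$ wherever $|g|>(C+1)\tau$. So \eqref{margin} gives $\mathcal E(f_0)\le C\tau^{q+1}$.

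\paragraph{Estimation error.}
Since $\phi$ is affine on $[-1,1]$,
\[
\widehat{\mathcal E}(f)-\mathcal E(f)=s\,(Q_n-Q)(f_c-f)-(1-s)\,(\nu-\mu)(f_c-f).
\]
Let $\mathcal E^+(f)=\mathcal E(f)+\tau^{q+1}$. The quantity $Q_n(f_c-f)$ is an average of $n$ i.i.d.\ variables bounded by $2$. Splitting at $|g|=\tau$ and using \eqref{margin}, their second moment is at most
\[
2r\int|f_c-f|\,d\mu\le C\,\mathcal E^+(f)/\tau .
\]
Given $T$, the quantity $\nu(f_c-f)$ is an average of $n'$ i.i.d.\ variables bounded by $2Z$, with mean $\mu(f_c-f)$. By \eqref{W}, on $\Omega$ their second moment is
\[
Z\int W(f_c-f)^2\,d\mu\le4Z\,(\mathcal E(f)+U)\le CZ\,\mathcal E^+(f).
\]

The map $\sigma_\tau$ is $(1/\tau)$-Lipschitz. So by Lemma~\ref{SH}(iii), $\mathcal H_\tau$ has a $\tau^{q+2}$-net $\mathcal N$ of $[-1,1]$-valued functions with $x:=\log(8|\mathcal N|/\delta)\le C\ell K^d\log^3K$. Apply Lemma~\ref{bern} to both averages, take a union bound over $\mathcal N$, and use the inequality of arithmetic and geometric means. With probability at least $1-\delta/e-\delta/2\ge1-\delta$, the event $\Omega$ holds and
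\[
|\widehat{\mathcal E}(f)-\mathcal E(f)|\le\frac12\mathcal E^+(f)+Cx\Big(\frac1{n\tau}+\frac Z{n'}\Big)\qquad\text{for all }f\in\mathcal N .
\]

\paragraph{Combining the bounds.}
The choice of $K$ ensures $n\ge\ell K^{d_*}\log^3K$ and $n'\ge\ell K^{d_3}\log^4K$. Together with \eqref{Z} and the identity $\max\{2,q+1\}-(1-q)_+=q+1$, this shows that the last term above is at most $C\tau^{q+1}$.

We have $\nu(\X)\le Z\le1/\tau$. So replacing $f\in\mathcal H_\tau$ by its nearest point in $\mathcal N$ changes $\mathcal E$ and $\widehat{\mathcal E}$ by at most $C\tau^{q+1}$. Therefore $|\widehat{\mathcal E}(f)-\mathcal E(f)|\le\frac12\mathcal E(f)+C\tau^{q+1}$ on all of $\mathcal H_\tau$. For any empirical risk minimizer $\widehat f$, it follows that
\[
\mathcal E(\widehat f)\le2\widehat{\mathcal E}(\widehat f)+C\tau^{q+1}\le2\widehat{\mathcal E}(f_0)+C\tau^{q+1}\le3\mathcal E(f_0)+C\tau^{q+1}\le C\tau^{q+1}.
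\]
Substituting $\tau=K^{-\alpha}$ gives the theorem. \qed

\end{document}
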